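\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cb}[3]{\|#1\|_{\mathrm{CB},#2\to #3}}
\newcommand{\oh}[1]{\|#1\|_{\mathrm{oh}}}
\newcommand{\id}{\mathcal I}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\re}{Re}

\title{Completely Bounded Hypercontractivity via Square-Lattice Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Delgosha and Beigi bound local state transformations using the completely bounded (CB) $p\to q$ norms of a super-operator attached to a bipartite state. These norms involve an ancilla of unbounded dimension. We prove that the CB $4/3\to4$ norm of every linear map between matrix algebras is the partition function per vertex of an explicit model on the square lattice. For a pair of correlated uniform bits this is Onsager's Ising model. We deduce the exact CB $q'\to q$ and $2\to q$ norms, for all $2<q<\infty$, of every binary symmetric channel, and of the qubit depolarizing channel at the threshold of ordinary hypercontractivity. We also prove a lower bound for all $p<q$ which shows that the CB hypercontractivity ribbon of every non-product state is the line $p=q$. In particular, the statement of Delgosha and Beigi that the CB and usual norms agree on classical channels is false for $1<p<q<\infty$.
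\end{abstract}

\section{Introduction}

Suppose that two parties share unlimited copies of a state $\rho_{AB}$ and want to produce a given target state without communicating. To prove that they cannot, one looks for a property of $\rho_{AB}$ that survives both tensor powers and local operations. Delgosha and Beigi~\cite{DB}, extending work of Ahlswede and G\'acs~\cite{AG}, found two such properties. One is defined by the usual super-operator norms and the other by completely bounded norms. This paper determines what the second one can prove, and computes several of the norms behind it.

\subsection{Two hypercontractivity ribbons}

Let $1\le p\le q<\infty$, and write $q'$ for the H\"older conjugate of $q$. Define
\[
\Omega^{p,q}_\rho(X)=\tr_A\big(\widetilde\rho\,(X^T\otimes I)\big),\qquad
\widetilde\rho=\Big(\rho_A^{-\frac1{2p}}\otimes\rho_B^{-\frac1{2q'}}\Big)\rho_{AB}\Big(\rho_A^{-\frac1{2p}}\otimes\rho_B^{-\frac1{2q'}}\Big),
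\]
with inverses taken on supports. (Our $q$ is the $q'$ of~\cite{DB}.) The ribbon $\mathcal R(\rho)$ consists of the pairs $(p,q)$ for which all tensor powers of $\Omega^{p,q}_\rho$ are contractions from the Schatten $p$-norm to the Schatten $q$-norm. The ribbon $\mathcal R_{\rm CB}(\rho)\subseteq\mathcal R(\rho)$ consists of the pairs for which
\[
C_{p,q}(\rho):=\cb{\Omega^{p,q}_\rho}{p}{q}
\]
is at most $1$. Tensor powers are not needed here, because $C_{p,q}$ is multiplicative~\cite{DJKR}. Local operations can only enlarge either ribbon.

The basic examples, for $0\le\alpha\le1$, are correlated bits and noisy EPR pairs:
\[
\xi^{(\alpha)}=\sum_{x,y=\pm1}\frac{1+\alpha xy}{4}\,\ket{x,y}\bra{x,y},\qquad
\rho^{(\alpha)}=\alpha\ket\psi\bra\psi+(1-\alpha)\frac I4,
\]
where $\ket\psi=(\ket{00}+\ket{11})/\sqrt2$. For both states $\mathcal R$ is the region $\alpha^2(q-1)\le p-1$, by theorems of Bonami~\cite{Bonami} and King~\cite{King}. The CB ribbon of $\rho^{(\alpha)}$ is left undetermined in~\cite{DB}, as is the question whether the two ribbons ever differ. Theorem~18 in Appendix~A of~\cite{DB} states that the two norms, and hence the two ribbons, agree in the classical case.

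\subsection{Completely bounded norms for $p<q$}

For completely positive (CP) maps and $q\le p$, the CB norm equals the usual norm~\cite{DJKR}. For $p=1$, and dually for $q=\infty$, an ancilla of bounded dimension suffices. In that case there are formulas for several channels~\cite{DJKR,JP} and an efficient algorithm~\cite{KFR}. Xu~\cite{Xu} computed the CB norms between the column subspaces of any two Schatten classes.

Less is known about noisy channels when $1<p<q<\infty$. Beigi and King~\cite{BK} related these norms to a log-Sobolev inequality. Bardet and Rouz\'e~\cite{BR} showed that this inequality cannot hold without a defect term, and proved defective versions that give upper bounds on the norms. Gao, Junge, LaRacuente and Li~\cite{GJLL} found the same obstruction for classical semigroups. These results exclude CB contractivity along a whole curve $q(t)=1+e^{ct}$, so they already conflict with~\cite[Theorem 18]{DB}. They do not decide whether a given pair $(p,q)$ lies in the CB ribbon of a given state. More recently, Gao and Wang~\cite{GW} derived complete entropy contraction from a bound on the CB $2\to q$ norm together with a spectral gap. We know of no earlier exact value of $C_{p,q}$ for either example above with $0<\alpha<1$ and $1<p<q<\infty$.

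\subsection{Square-lattice models}

A super-operator $\Phi$ is a tensor with four indices. Place a copy of it at every vertex of the square lattice, so that neighbouring copies are mirror images of each other, and contract along the edges. Our main result (Theorem~\ref{thm:main}) is that the partition function per vertex of this network equals $\cb{\Phi}{4/3}{4}$. No positivity of $\Phi$ is required.

This identifies the difference between the two norms. For a nonnegative interaction matrix, the logarithm of the usual $4/3\to4$ norm is the Bethe free energy per edge in degree four, as shown by Galanis, \v Stefankovi\v c and Vigoda~\cite{GSV}. The CB norm gives the true free energy on the square lattice. For example,
\begin{equation}\label{eq:ising}
\log C_{4/3,4}(\xi^{(\alpha)})=\frac1{16\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}
\log\big[(1+\alpha^2)^2-2\alpha(1-\alpha^2)(\cos u+\cos v)\big]\,du\,dv .
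\end{equation}
Because this function is not algebraic, no finite ancilla attains the norm, except possibly for countably many $\alpha$. For isotropic states of local dimension $d$ we obtain the Potts model with $d^2$ colours. Its critical point is the point where the state becomes entangled.

To reach other exponents we show that a Riesz-Thorin bound which is tight at $4/3\to4$ is tight at every $q'\to q$. This gives $C_{q',q}(\xi^{(\alpha)})$ and $C_{2,q}(\xi^{(\alpha)})$ for all $0<\alpha<1$ and $2<q<\infty$ (Theorem~\ref{thm:bits}), and so the sharp CB form of Bonami's $2\to q$ inequality. For noisy EPR pairs it gives the norm at the points $(q',q)$ on the boundary of $\mathcal R$, where the usual norm is $1$:
\begin{equation}\label{eq:gamma}
C_{q',q}(\rho^{(\alpha)})=2^{1-\frac2q}\,
\frac{\Gamma(1+\frac1q)\,\Gamma(\frac32-\frac1q)}{\Gamma(2-\frac1q)\,\Gamma(\frac12+\frac1q)}
\qquad\text{for }\ \alpha=\frac1{q-1}.
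\end{equation}
For $q=4$ this is about $1.0316$.

Finally, a separate elementary bound (Theorem~\ref{thm:collapse}) shows that $C_{p,q}(\rho)>1$ for every non-product state and all $p<q$. Thus the only transformations excluded by $\mathcal R_{\rm CB}$ are those from a product state to a non-product state. The results of~\cite{DB} about $\mathcal R$ are unaffected.

Several ideas in the proofs come from elsewhere. The auxiliary norm of Section~\ref{sec:main} is that of Pisier's operator Hilbert space~\cite{PisierOH}. The factorizations there are modelled on Baxter's corner transfer matrices~\cite{Baxter}, and the pattern of mirror images is that of chessboard estimates~\cite{FILS}. The analytic families of Section~\ref{sec:examples} are the integrable weights of~\cite{Baxter}, normalized by inversion relations~\cite{Stroganov}, and the resulting special functions are known as free energies. What is new is their identification with CB norms.

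Section~\ref{sec:pre} collects the results that we quote. Section~\ref{sec:main} proves the main theorem and the interpolation lemma, and Section~\ref{sec:examples} treats the examples. Section~\ref{sec:conclusion} lists what remains open. A computation with elliptic functions is left to the appendix.

\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are finite dimensional and have fixed bases. We write $d_A$ for the dimension of $A$, $\overline X$ for the entrywise conjugate of $X$, and $\|X\|_p=(\tr|X|^p)^{1/p}$. The Choi matrix of $\Phi$ is $J(\Phi)=\id\otimes\Phi(\ket\chi\bra\chi)$, where $\ket\chi=\sum_i\ket{i,i}$. Given matrices $x_i$ of equal size, $\row(x_i)$ and $\col(x_i)$ denote the block row and the block column that they form.

\subsection{Completely bounded norms}

Let $X$ act on $\mathbb C^D\otimes\mathcal H_A$, and let $a,b$ act on the ancilla $\mathbb C^D$. For $p\le q$ and $1/r=1/p-1/q$ set
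\[
\|X\|_{(q,p)}=\sup_{a,b\ne0}\frac{\|aXb\|_p}{\|a\|_{2r}\|b\|_{2r}},\qquad
\|X\|_{(p,q)}=\inf_{X=aYb}\|a\|_{2r}\|Y\|_q\|b\|_{2r}.
\]
These are norms, $\|X\|_{(p,p)}=\|X\|_p$, and the dual of the $(t,p)$-norm is the $(t',p')$-norm. For every linear map $\Phi$, the number
\begin{equation}\label{eq:cb}
\cb\Phi pq=\sup_D\|\id_D\otimes\Phi\|_{(t,p)\to(t,q)}
\end{equation}
is independent of $t\in[1,\infty]$. See~\cite{Pisier,DJKR} for these facts.

Take $t=2$. The $(2,2)$-norm is Hilbertian, so the Hilbert-Schmidt adjoint $\Psi^*$ of a map $\Psi$ satisfies
\begin{equation}\label{eq:TT}
\cb{\Psi}{2}{q}^2=\cb{\Psi^*}{q'}{2}^2=\cb{\Psi\circ\Psi^*}{q'}{q}.
\end{equation}

\subsection{Riesz-Thorin theorem}

For $0\le\theta\le1$ we abbreviate
\[
\|\Phi\|_{[\theta]}=\cb\Phi{q'}q,\qquad\text{where }\ \theta=1-2/q .
\]
Thus $\theta=1/2$ corresponds to $4/3\to4$. At the endpoints,
\begin{equation}\label{eq:ends}
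\|\Phi\|_{[0]}=\|\Phi\|_{2\to2},\qquad \|\Phi\|_{[1]}\le\|J(\Phi)\|_\infty .
\end{equation}
For the equality take $t=2$. For the inequality take $t=1$ and $D\ge d_A$. By convexity it suffices to consider inputs of rank one. These have the form $X=a\ket\chi\bra\chi b$ with $\|a\|_2\|b\|_2=\|X\|_1$, and are mapped to $aJ(\Phi)b$.

Let $S=\{z:0\le\re z\le1\}$. A family of super-operators $\Phi_z$ on a closed vertical strip is \emph{analytic} if it is bounded and continuous, and holomorphic in the interior. The $(t,p)$-norms form a complex interpolation scale~\cite{Pisier}. Applying the Riesz-Thorin theorem for analytic families~\cite[Theorem 2]{DB} for each $D$ gives the following.

\begin{theorem}\label{thm:RT}
Let $0\le\theta_0<\theta_1\le1$ and let $\Phi_z$ be analytic on $\theta_0\le\re z\le\theta_1$. If $\|\Phi_z\|_{[\re z]}\le1$ on both boundary lines, then this holds on the whole strip.
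\end{theorem}

\subsection{Local operations}

We use two results of Delgosha and Beigi, namely Lemma~9 of~\cite{DB} and the inequality established in their proofs of Theorem~10 and Corollary~11. Neither depends on their Theorem~18.

\begin{theorem}\label{thm:DB}
\begin{itemize}
\item[\rm(a)] For a quantum channel $\Lambda$, a state $\tau$, a matrix $h$ and $1\le r\le\infty$,
\[
\big\|\Lambda(\tau)^{-\frac1{2r'}}\Lambda\big(\tau^{\frac1{2r'}}h\,\tau^{\frac1{2r'}}\big)\Lambda(\tau)^{-\frac1{2r'}}\big\|_r\le\|h\|_r .
\]
\item[\rm(b)] $C_{p,q}(\rho)$ does not increase when local channels are applied to $\rho$.
\end{itemize}
\end{theorem}

The super-operators $\Omega^{p,q}$ of $\xi^{(\alpha)}$ and $\rho^{(\alpha)}$ are $2^{1/p-1/q}\,T_\alpha$ and $2^{1/p-1/q}\Delta_\alpha$ respectively, where
\[
T_\alpha(X)=\sum_{x,y=\pm1}\frac{1+\alpha xy}2\bra xX\ket x\,\ket y\bra y,\qquad
\Delta_\alpha(X)=\alpha X+(1-\alpha)\tr(X)\frac I2 .
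\]
Both maps are self-adjoint, and squaring them replaces $\alpha$ by $\alpha^2$. So for $q\ge2$ equation~\eqref{eq:TT} gives
\begin{equation}\label{eq:2q}
C_{2,q}(\xi^{(\alpha)})=C_{q',2}(\xi^{(\alpha)})=C_{q',q}(\xi^{(\alpha^2)})^{1/2},
\end{equation}
and likewise for $\rho^{(\alpha)}$.

\subsection{Two solved models}

For complex $a,b$ define
\begin{align*}
P_{a,b}(u,v)&=(1+a^2)(1+b^2)-2a(1-b^2)\cos u-2b(1-a^2)\cos v,\\
F(a,b)&=\frac1{8\pi^2}\int_0^{2\pi}\!\!\int_0^{2\pi}\log|P_{a,b}(u,v)|\,du\,dv .
\end{align*}

\begin{theorem}\label{thm:solved}
\begin{itemize}
\item[\rm(a)] {\rm(Onsager~\cite{Onsager})} Let $0<\alpha<1$, and put independent uniform signs $s_x$ on the sites of the square lattice. In the thermodynamic limit, $\log\mathbb E\prod_{x\sim y}(1+\alpha s_xs_y)$ divided by the number of sites tends to $F(\alpha,\alpha)$. As $\alpha\to\sqrt2-1$ from either side, the first derivative of $F(\alpha,\alpha)$ stays bounded and the second diverges logarithmically.
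\item[\rm(b)] {\rm(Lieb~\cite{Lieb}; see~\cite[Theorem 1]{DKKMT} for a proof)} Consider the orientations of a square-lattice torus in which every vertex has two outgoing edges. Give a vertex weight $2$ if these two edges are opposite, and weight $1$ otherwise. The limiting partition function per vertex is $\big(2\Gamma(5/4)/\Gamma(3/4)\big)^2$.
\end{itemize}
\end{theorem}

The limit in (a) does not depend on boundary conditions, since all weights are positive. For $0<b<1$ and $b^*=(1-b)/(1+b)$, substitution gives $P_{b^*,b^*}=4(1+b)^{-4}P_{b,b}$. This is Kramers-Wannier duality:
\begin{equation}\label{eq:KW}
e^{F(b^*,b^*)/2}=\frac{\sqrt2}{1+b}\,e^{F(b,b)/2}.
\end{equation}

\section{The completely bounded norm as a partition function}\label{sec:main}

Fix a linear map $\Phi$ from operators on $\mathcal H_A$ to operators on $\mathcal H_B$. Define numbers $w(i,j,k,l)$ and $d_B\times d_A$ matrices $W_{il}$ by
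\[
w(i,j,k,l)=\bra k\,\Phi(\ket i\bra j)\,\ket l=\bra kW_{il}\ket j .
\]

\begin{definition}
Consider the square-lattice torus with $2m$ rows and $2n$ columns. The layers of vertical edges between rows $1$ and $2$, rows $2$ and $3$, and so on, have types $B,A,B,\dots$. The layers of horizontal edges between consecutive columns have types $A,B,A,\dots$. A configuration labels each edge by a basis index of its type.

At a vertex, let $i$ and $l$ be the labels of the vertical edges of types $A$ and $B$. Let $j$ and $k$ be the labels of the horizontal edges of types $A$ and $B$. The vertex has weight $w(i,j,k,l)$ if the sum of its coordinates is even, and $\overline{w(i,j,k,l)}$ otherwise. The partition function $Z_{m,n}(\Phi)$ is the sum over configurations of the product of all vertex weights.
\end{definition}

Summing over the labels inside the first row, or inside the first column, gives the transfer matrices
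\begin{align*}
\bra{l_1\dots l_{2n}}V_n\ket{i_1\dots i_{2n}}&=\tr\big(W_{i_1l_1}W_{i_2l_2}^\dagger\cdots W_{i_{2n-1}l_{2n-1}}W_{i_{2n}l_{2n}}^\dagger\big),\\
U_m&=\sum_{i_1,\dots,i_m}\ \sum_{l_1,\dots,l_m}W_{i_1l_1}\otimes\overline W_{i_2l_1}\otimes\cdots\otimes W_{i_ml_m}\otimes\overline W_{i_1l_m}.
\end{align*}
The next row or column contributes the adjoint matrix. Therefore
\begin{equation}\label{eq:transfer}
Z_{m,n}(\Phi)=\|V_n\|_{2m}^{2m}=\|U_m\|_{2n}^{2n}.
\end{equation}

\subsection{Families of matrices}

For a finite family $x=(x_i)$ of matrices of the same, possibly rectangular, size, let
\[
\oh x=\Big\|\sum_ix_i\otimes\overline{x_i}\Big\|_\infty^{1/2},\qquad
\ket{\psi_n(x)}=\sum_{i_1,\dots,i_{2n}}\tr\big(x_{i_1}x_{i_2}^\dagger\cdots x_{i_{2n-1}}x_{i_{2n}}^\dagger\big)\ket{i_1\dots i_{2n}} .
\]
The first expression is the norm of~\cite{PisierOH}, and the second is a matrix product state. We prove the properties that we need. Part (a) below is standard, and the inequality in (c) is due to Haagerup (see~\cite{PisierOH}).

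\begin{lemma}\label{lem:oh}
\begin{itemize}
\item[\rm(a)] $\displaystyle\oh x=\sup_{\|e\|_4=1}\|\row(x_ie)\|_4=\sup_{\|a\|_4=1}\|\col(ax_i)\|_4$. Also $\|x_i\|_\infty\le\oh x$.
\item[\rm(b)] Every non-zero $c=\col(c_i)$ has a factorization $c_i=ax_i$ in which $a$ is square, $\|a\|_4=\|c\|_4$ and $\oh x=1$.
\item[\rm(c)] $\oh x=\lim_n\|\psi_n(x)\|^{1/2n}$, and $\|\sum_ix_i\otimes\overline{y_i}\|_\infty\le\oh x\oh y$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The CP map $\mathcal T(g)=\sum_ix_igx_i^\dagger$ has matrix $\sum_ix_i\otimes\overline{x_i}$, so $\oh x^2=\|\mathcal T\|_{2\to2}$. This norm is attained on a hermitian input $g_+-g_-$. It is then attained on a positive one, because $\|\mathcal T(g_+-g_-)\|_2\le\|\mathcal T(g_++g_-)\|_2$. The same holds for $\mathcal T^*$. Now use
\[
\|\row(x_ie)\|_4^2=\|\mathcal T(ee^\dagger)\|_2,\qquad\|\col(ax_i)\|_4^2=\|\mathcal T^*(a^\dagger a)\|_2 .
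\]
Taking $e$ to be a unit vector gives the last claim.

(b) Put $g=\sum_ic_i^\dagger c_i$ and $h=(\sum_ic_igc_i^\dagger)^{1/2}$. Each $c_i$ vanishes on $\ker g$, and its range lies in that of $h$. Restricting to the supports, we may assume that $g$ and $h$ are positive definite. Let $a=h^{1/2}$ and $x_i=a^{-1}c_i$. Then
\[
\|a\|_4^4=\tr h^2=\tr g^2=\|c\|_4^4,\qquad\mathcal T(g)=h,\qquad\mathcal T^*(h)=g .
\]
So the positive map $\mathcal T^*\mathcal T$ fixes $g$. Every hermitian matrix lies between two multiples of $g$, so the powers of $\mathcal T^*\mathcal T$ are bounded. Its spectral radius, which equals $\oh x^4$, is therefore $1$.

(c) Let $M=\sum_ix_i\otimes\overline{y_i}$. Expanding the trace shows that $\langle\psi_n(y)|\psi_n(x)\rangle=\tr(MM^\dagger)^n$. The case $y=x$ gives the limit. The Cauchy-Schwarz inequality for the two vectors, followed by $n\to\infty$, gives the second claim.
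\end{proof}

The matrices $W_{il}$ act on families by $(Wx)_l=\sum_ix_i\otimes W_{il}$. Let
\[
\kappa=\sup_{x\neq0}\frac{\oh{Wx}}{\oh x},
\]
where the matrices $x_i$ may have any size. Here $\Phi$ is read as a map from the index $i$ to the index $l$, with $j$ and $k$ absorbed into the ancilla. The next lemma shows that this change of viewpoint preserves the norm.

\begin{lemma}\label{lem:kappa}
$\cb\Phi{4/3}4=\kappa$.
\end{lemma}

\begin{proof}
For a family $x$ and a block column $e=\col(e_j)$, write $[x_ie_j]=\sum_{i,j}x_ie_j\otimes\ket i\bra j$. We have
\begin{equation}\label{eq:key}
\id\otimes\Phi\big([x_ie_j]\big)=\row\big((Wx)_l\,e\big),
\end{equation}
since the $(k,l)$ block of each side is $\sum_{i,j}w(i,j,k,l)\,x_ie_j$.

We first use~\eqref{eq:cb} with $t=4$. Given $x$ and $e$, pad them with zeros so that the blocks $x_ie_j$ are square. For $\|a\|_4=\|b\|_4=1$, H\"older's inequality and Lemma~\ref{lem:oh}(a) give
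\[
\|a[x_ie_j]b\|_{4/3}=\|\col(ax_i)\row(e_jb)\|_{4/3}\le\oh x\,\|\row(e_jb)\|_2=\oh x\|eb\|_2\le\oh x\|e\|_4 .
\]
Thus $\|[x_ie_j]\|_{(4,4/3)}\le\oh x\|e\|_4$. By~\eqref{eq:key},
\[
\big\|\row\big((Wx)_l\,e\big)\big\|_4\le\cb\Phi{4/3}4\,\oh x\,\|e\|_4 .
\]
Taking the supremum over $e$ shows that $\kappa\le\cb\Phi{4/3}4$.

For the converse we use~\eqref{eq:cb} with $t=4/3$. Let $X\ne0$ act on $\mathbb C^D\otimes\mathcal H_A$. By polar decomposition, $X=cY$ with $\|c\|_4\|Y\|_2=\|X\|_{4/3}$. Write $c=\col(c_i)$ and $Y=\row(Y_j)$, and factor $c_i=ax_i$ as in Lemma~\ref{lem:oh}(b). The matrix $\col(Y_j)$ has the same $2$-norm as $Y$. Its polar decomposition gives $Y_j=e_jb$, where $b$ is $D\times D$ and $\|e\|_4\|b\|_4=\|Y\|_2$. Then $X=a[x_ie_j]b$. By~\eqref{eq:key} and Lemma~\ref{lem:oh}(a),
\[
\|\id\otimes\Phi(X)\|_{(4/3,4)}\le\|a\|_4\,\big\|\row\big((Wx)_l\,e\big)\big\|_4\,\|b\|_4
\le\kappa\,\|a\|_4\|e\|_4\|b\|_4=\kappa\|X\|_{4/3}. \qedhere
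\]
\end{proof}

\subsection{The $4/3\to4$ norm}

\begin{theorem}\label{thm:main}
For every linear map $\Phi$ between matrix algebras and all $m,n\ge1$,
\[
\cb\Phi{4/3}4\ \le\ Z_{m,n}(\Phi)^{\frac1{4mn}}\ \le\ d_A^{\frac1{2m}+\frac1{2n}}\,\cb\Phi{4/3}4 .
\]
In particular $\cb\Phi{4/3}4=\lim_{m,n\to\infty}Z_{m,n}(\Phi)^{1/4mn}$.
\end{theorem}

\begin{proof}
The matrix $U_m$ has $d_A^{2m}$ columns. So by~\eqref{eq:transfer} and Lemma~\ref{lem:kappa} it is enough to prove
\begin{equation}\label{eq:sandwich}
\kappa^{2m}\le\|U_m\|_\infty\le d_A\,\kappa^{2m}.
\end{equation}

The trace of a tensor product factorizes, so $\psi_n(Wx)=V_n\psi_n(x)$. By~\eqref{eq:transfer},
\[
\|\psi_n(Wx)\|\le\|V_n\|_{2m}\|\psi_n(x)\|=\|U_m\|_{2n}^{n/m}\,\|\psi_n(x)\| .
\]
Take $2n$-th roots and let $n\to\infty$. Lemma~\ref{lem:oh}(c) gives $\oh{Wx}\le\|U_m\|_\infty^{1/2m}\oh x$, which is the first inequality in~\eqref{eq:sandwich}.

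For the second, define the reflected action $(\widetilde Wy)_i=\sum_ly_l\otimes\overline W_{il}$. Put $x=\widetilde Wy$. Reordering tensor factors and using Lemma~\ref{lem:oh}(c), we get
\[
\oh x^2=\Big\|\sum_{i,l}x_i\otimes\overline{y_l}\otimes W_{il}\Big\|_\infty
=\Big\|\sum_l(Wx)_l\otimes\overline{y_l}\Big\|_\infty\le\kappa\,\oh x\oh y .
\]
Hence $\oh{\widetilde Wy}\le\kappa\oh y$. Now let $\delta^{(i)}$ be the family of scalars with a $1$ in position $i$ and zeros elsewhere. The family $(\widetilde WW)^m\delta^{(i)}$ has norm at most $\kappa^{2m}$, so each of its members has operator norm at most $\kappa^{2m}$. From the definition of $U_m$,
\[
U_m=\sum_i\big((\widetilde WW)^m\delta^{(i)}\big)_i ,
\]
and this sum has $d_A$ terms.
\end{proof}

\begin{remark}
By~\eqref{eq:sandwich}, the number $\|U_m\|_\infty^{1/2m}$ approximates the CB norm within a factor $d_A^{1/2m}$. So the norm is computable to any prescribed accuracy.
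\end{remark}

\subsection{Other exponents}

Interpolation normally gives only upper bounds. The maximum principle turns one exact value into matching lower bounds.

\begin{lemma}\label{lem:rigid}
Let $\Phi_z$ be analytic on $S$, with $\|\Phi_{it}\|_{2\to2}\le1$ and $\|J(\Phi_{1+it})\|_\infty\le1$ for all real $t$. If $\|\Phi_{1/2}\|_{[1/2]}=1$, then $\|\Phi_\theta\|_{[\theta]}=1$ for all $0<\theta<1$.
\end{lemma}

\begin{proof}
By~\eqref{eq:ends} and Theorem~\ref{thm:RT}, $\|\Phi_z\|_{[\re z]}\le1$ on $S$. Suppose that $\|\Phi_\theta\|_{[\theta]}<1$ for some $\theta<1/2$. By continuity there is $\delta>0$ such that $\|\Phi_{\theta+it}\|_{[\theta]}\le e^{-\delta}$ for $|t|\le\delta$.

On the boundary of the strip $\theta\le\re z\le1$, choose a non-zero smooth function with values in $[0,\delta]$, supported on this segment. Its Poisson extension is the real part of a holomorphic function $g$ that is continuous up to the boundary, and $\re g(1/2)>0$. The family $e^{g(z)}\Phi_z$ satisfies the hypotheses of Theorem~\ref{thm:RT} on this strip. Hence $\|\Phi_{1/2}\|_{[1/2]}\le e^{-\re g(1/2)}<1$, a contradiction. For $\theta>1/2$ use the strip $0\le\re z\le\theta$.
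\end{proof}

\section{Some examples}\label{sec:examples}

Call a face of the torus an $A$-face if its four edges have type $A$, and define $B$-faces similarly. Each vertex is a corner of exactly one $A$-face and one $B$-face. Regard these faces as sites and the vertices as bonds. We obtain a square-lattice torus $G$, rotated by $45^\circ$, with $2mn$ sites and $4mn$ bonds.

\subsection{Classical channels}

Let $\Phi(X)=\sum_{x,y}c_{xy}\bra xX\ket x\,\ket y\bra y$. Then $w(i,j,k,l)=\delta_{ij}\delta_{kl}c_{ik}$, so in a configuration of non-zero weight the four edges around each site of $G$ carry the same label. Thus $Z_{m,n}(\Phi)$ is the partition function of the spin model on $G$ with bond weights $c_{xy}$.

\begin{corollary}\label{cor:ising}
For $0<\alpha<1$ we have $C_{4/3,4}(\xi^{(\alpha)})=e^{F(\alpha,\alpha)/2}$, which is~\eqref{eq:ising}. For all but countably many $\alpha$, the supremum over $D$ in~\eqref{eq:cb} for this norm, with $t=4$, is not attained.
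\end{corollary}

\begin{proof}
For $\Phi=\sqrt2\,T_\alpha$ the bond weight is $(1+\alpha xy)/\sqrt2$. There are two bonds per site, so $Z_{m,n}=\mathbb E\prod_{x\sim y}(1+\alpha s_xs_y)$. Theorems~\ref{thm:solved}(a) and~\ref{thm:main} give the formula.

Write $C(\alpha)$ for this function and $C_D(\alpha)$ for the norm with ancilla dimension $D$. Schatten norms with rational exponents are semialgebraic, so $C_D$ is semialgebraic by the Tarski-Seidenberg theorem. Hence $R(\alpha,C_D(\alpha))=0$ identically for some non-zero polynomial $R$.

The function $C$ is real analytic on each side of $\sqrt2-1$, because $P_{\alpha,\alpha}\ge(1-2\alpha-\alpha^2)^2$. If $C=C_D$ at uncountably many points, then $R(\alpha,C(\alpha))$ vanishes on one of these two intervals. On that side $C$ has a Puiseux expansion at $\sqrt2-1$, which contradicts the logarithmic divergence of $C''$. A union over $D$ completes the proof.
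\end{proof}

\subsection{Correlated bits}

For $\lambda>0$, $0<\theta<1$ and $z\in S$ define
\begin{align}
a_\lambda(\theta)&=\exp\Big(-\frac{\lambda\theta}2-\sum_{n\ge1}\frac{\sinh n\lambda\theta}{n\cosh n\lambda}\Big),\label{eq:a}\\
f_\lambda(z)&=\sum_{n\ge1}\frac{\cosh n\lambda-1}{n\sinh2n\lambda}\Big(z-\frac{\sinh n\lambda z}{\sinh n\lambda}\Big).\label{eq:f}
\end{align}
The second series converges locally uniformly on $S$, and its real part is bounded. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:elliptic}
The function $a_\lambda$ extends to a continuous function on $S$, holomorphic in the interior, with $|a_\lambda|\le1$ and the following properties.
\begin{itemize}
\item[\rm(a)] If $\re z=0$, then $|a_\lambda(z)|=1$ and $\re f_\lambda(z)=0$.
\item[\rm(b)] If $\re z=1$, then $a_\lambda(z)$ is purely imaginary and $e^{\re f_\lambda(z)}=|1\pm a_\lambda(z)|$.
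\item[\rm(c)] $2f_\lambda(1/2)=F\big(a_\lambda(1/2),a_\lambda(1/2)\big)$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{thm:bits}
Let $2<q<\infty$, $\theta=1-2/q$ and $\alpha_c=\tan\frac\pi{2q}$.
\begin{itemize}
\item[\rm(a)] If $0<\alpha<\alpha_c$, there is $\lambda>0$ with $a_\lambda(\theta)=\alpha$. For any such $\lambda$,
\[
C_{q',q}(\xi^{(\alpha)})=e^{f_\lambda(\theta)}.
\]
\item[\rm(b)] If $\alpha_c<\alpha<1$, there is $\lambda>0$ with $a_\lambda(1-\theta)=\frac{1-\alpha}{1+\alpha}$. For any such $\lambda$,
\[
C_{q',q}(\xi^{(\alpha)})=2^{-2/q}(1+\alpha)\,e^{f_\lambda(1-\theta)}.
\]
\item[\rm(c)] At the remaining point,
\[
\log C_{q',q}(\xi^{(\alpha_c)})=\int_0^\infty\frac{\cosh t-1}{t\sinh2t}\Big(\theta-\frac{\sinh\theta t}{\sinh t}\Big)dt .
\]
\end{itemize}
The norms $C_{2,q}(\xi^{(\alpha)})$ and $C_{q',2}(\xi^{(\alpha)})$ are then given by~\eqref{eq:2q}.
\end{theorem}

\begin{proof}
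Fix $\lambda$ and drop it from the notation. Consider a classical map with complex coefficients $c_{xy}$. Its $2\to2$ norm is the operator norm of the matrix $(c_{xy})$, and its Choi matrix has norm $\max|c_{xy}|$. For $T_a$ these numbers are $\max(1,|a|)$ and $\max|1\pm a|/2$. By Lemma~\ref{lem:elliptic}(a) and (b), the analytic family
\[
\Phi_z=2^ze^{-f(z)}\,T_{a(z)}
\]
meets the boundary conditions of Lemma~\ref{lem:rigid}. Corollary~\ref{cor:ising} and Lemma~\ref{lem:elliptic}(c) give $\|\Phi_{1/2}\|_{[1/2]}=1$. Therefore $\|2^\theta T_{a(\theta)}\|_{[\theta]}=e^{f(\theta)}$, which is the formula in (a).

Next put $b=a(1-z)$, and let $\Psi_z$ be the classical map with coefficient matrix
\[
e^{-f(1-z)}\begin{pmatrix}1&b\\b&1\end{pmatrix}.
\]
This matrix is normal. Its eigenvalues have modulus $1$ when $\re z=0$, and its entries have modulus $1$ when $\re z=1$. For real $z$ we have $\Psi_z=e^{-f(1-z)}(1+b)\,T_{b^*}$. So Corollary~\ref{cor:ising}, equation~\eqref{eq:KW} and Lemma~\ref{lem:elliptic}(c) give $\|\Psi_{1/2}\|_{[1/2]}=1$. Lemma~\ref{lem:rigid} yields
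\[
\|2^\theta T_{b^*}\|_{[\theta]}=\frac{2^\theta e^{f(1-\theta)}}{1+b},\qquad b=a(1-\theta).
\]
For $\alpha=b^*$ we have $1+b=2/(1+\alpha)$, and this is the formula in (b).

It remains to find $\lambda$. The number $a_\lambda(\theta)$ is continuous in $\lambda$ and tends to $0$ as $\lambda\to\infty$. As $\lambda\to0$, the series in~\eqref{eq:a} and~\eqref{eq:f} are Riemann sums of continuous, exponentially decaying functions. Since
\[
\int_0^\infty\frac{\sinh\theta t}{t\cosh t}\,dt=\log\cot\frac{\pi(1-\theta)}4,
\]
we get $a_\lambda(\theta)\to\alpha_c$ and $a_\lambda(1-\theta)\to\tan\frac{\pi\theta}4=\frac{1-\alpha_c}{1+\alpha_c}$. The intermediate value theorem now provides $\lambda$ in (a) and (b). Part (c) follows by letting $\lambda\to0$, because the norm is continuous in $\alpha$.
\end{proof}

\subsection{Isotropic states}

\begin{theorem}\label{thm:epr}
Equation~\eqref{eq:gamma} holds for all $2<q<\infty$. For $\alpha=(q-1)^{-1/2}$, the norm $C_{2,q}(\rho^{(\alpha)})$ is the square root of its right hand side.
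\end{theorem}

\begin{proof}
Let $\Pi(X)=\tr(X)I$ on a qubit. The map $\id+\Pi$ has weights $w=\delta_{ik}\delta_{jl}+\delta_{ij}\delta_{kl}$, with labels in $\{0,1\}$. The weight is non-zero exactly when $i+l=j+k$. It is $2$ if all four labels agree, and $1$ in the other non-zero cases.

Orient an edge from its even endpoint to its odd endpoint if it is vertical with label $1$ or horizontal with label $0$. Orient it the other way otherwise. Then $i+l=j+k$ says that the vertex has two outgoing edges, and the four labels agree exactly when these edges are opposite. By Theorems~\ref{thm:solved}(b) and~\ref{thm:main},
\begin{equation}\label{eq:lieb}
\|\id+\Pi\|_{[1/2]}=\big(2\Gamma(5/4)/\Gamma(3/4)\big)^2 .
\end{equation}

Now define
\[
K(z)=2\,\frac{\Gamma(1+\frac z2)\,\Gamma(\frac32-\frac z2)}{\Gamma(\frac12+\frac z2)\,\Gamma(1-\frac z2)},\qquad
\Phi_z=\frac{(1-z)\,\id+z\,\Pi}{K(z)} .
\]
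The function $K$ has no zeros or poles in $S$, and $|K(z)|\sim|z|$ at infinity in $S$ by Stirling's formula. So $\Phi_z$ is analytic. We have $K(1-z)=K(z)$ and $K(z)K(-z)=1-z^2$, and hence
\[
|K(it)|=|K(1+it)|=\sqrt{1+t^2}.
\]
The numerator of $\Phi_z$ is a normal operator on Hilbert-Schmidt space with eigenvalues $1\pm z$. Its Choi matrix is normal with eigenvalues $z$ and $2-z$. Thus the boundary conditions of Lemma~\ref{lem:rigid} hold, and~\eqref{eq:lieb} says that $\|\Phi_{1/2}\|_{[1/2]}=1$.

For $\theta=1-2/q$ and $\alpha=\frac{1-\theta}{1+\theta}=\frac1{q-1}$ we have $(1-\theta)\id+\theta\Pi=(1+\theta)\Delta_\alpha$. By Lemma~\ref{lem:rigid}, $C_{q',q}(\rho^{(\alpha)})=2^\theta K(\theta)/(1+\theta)$, which is~\eqref{eq:gamma}. The second statement follows from~\eqref{eq:2q} for $\rho^{(\alpha)}$.
\end{proof}

For $q=4$ we can treat every dimension and noise level. Let $\rho_d^{(\alpha)}=\alpha\ket\chi\bra\chi/d+(1-\alpha)I/d^2$ on $\mathbb C^d\otimes\mathbb C^d$. This state is separable exactly when $\alpha\le1/(d+1)$~\cite{HH}.

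\begin{corollary}
For $0<\alpha<1$, the norm $C_{4/3,4}(\rho_d^{(\alpha)})$ is the limiting partition function per bond of the Potts model
\[
\mathbb E\prod_{x\sim y}\big(1-\alpha+\alpha d^2\delta_{s_xs_y}\big),
\]
where the $s_x$ are independent and uniform in $\{1,\dots,d^2\}$. For $d\ge3$ it is not differentiable at the separability threshold $\alpha=1/(d+1)$.
\end{corollary}

\begin{proof}
Here $w=\sqrt d\,\big(\alpha\,\delta_{ik}\delta_{jl}+\frac{1-\alpha}d\,\delta_{ij}\delta_{kl}\big)$. Expand the product of the weights, and let $H$ be the set of bonds of $G$ at which the first term is chosen. The labels must be constant along the loops that bound the clusters of $H$, and each loop contributes a factor $d$. Let $N=2mn$, and let $k(H)$ be the number of clusters, including isolated sites. By Euler's formula there are $2k(H)+|H|-N-2g$ loops, where $g\in\{0,1\}$ is the genus of a neighbourhood of $H$. Up to a factor between $d^{-2}$ and $1$, $Z_{m,n}$ therefore equals
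\[
d^{-2N}\sum_H(\alpha d^2)^{|H|}(1-\alpha)^{2N-|H|}\,d^{2k(H)} .
\]
This is the expansion of the stated expectation, so Theorem~\ref{thm:main} gives the first claim.

The sum is a random-cluster model with cluster weight $Q=d^2$ and bond weight $\alpha d^2/(1-\alpha)$. For $Q>4$ the free and wired measures differ at bond weight $\sqrt Q$~\cite{DGHMT}. Equivalently, the free energy is not differentiable there~\cite[Theorem 4.63]{Grimmett}. This bond weight corresponds to $\alpha=1/(d+1)$.
\end{proof}

\subsection{Arbitrary correlated states}

The last result covers all states and all pairs of exponents. It uses only a qubit ancilla and is independent of Section~\ref{sec:main}.

\begin{theorem}\label{thm:collapse}
Let $1\le p<q<\infty$ and $1/r=1/p-1/q$. Let $M,N$ be hermitian contractions with $\tr(\rho_AM)=\tr(\rho_BN)=0$ and $\alpha=\tr(\rho_{AB}M\otimes N)\ge0$. Then
\[
C_{p,q}(\rho)\ge(1+\alpha^{2r})^{1/r}.
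\]
Consequently $\mathcal R_{\rm CB}(\rho)=\{(p,p):p\ge1\}$ for every non-product state $\rho$.
\end{theorem}

\begin{proof}
The measurements $(I\pm M)/2$ and $(I\pm N)/2$ turn $\rho$ into $\xi^{(\alpha)}$. By Theorem~\ref{thm:DB}(b) it suffices to treat that state. We use~\eqref{eq:cb} with $t=q$ and $D=2$. For $s>0$ let
\[
\ket{v_x}=\ket0+xs\ket1,\qquad X=\sum_{x=\pm1}\ket{v_x}\bra{v_x}\otimes\ket x\bra x,\qquad c=(1+s^{2r'})^{1/r'} .
\]
Apply Theorem~\ref{thm:DB}(a) to the measurement in the basis $(\ket0\pm\ket1)/\sqrt2$, with $\tau$ proportional to $\mathrm{diag}(1,s^{2r'})$. Since $\Lambda(\tau)=I/2$, for $h\ge0$ we get
\[
\Big(\frac12\sum_x\bra{v_x}h\ket{v_x}^r\Big)^{1/r}\le c\,\|h\|_r .
\]
As $p\le r$, the mean of order $p$ obeys the same bound. Use this with $h=a^\dagger a$ and with $h=bb^\dagger$. The Cauchy-Schwarz inequality gives
\[
\|aXb\|_p=\Big(\sum_x\|av_x\|^p\,\|b^\dagger v_x\|^p\Big)^{1/p}\le2^{1/p}c\,\|a\|_{2r}\|b\|_{2r},
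\]
so $\|X\|_{(q,p)}\le2^{1/p}c$.

The output $2^{1/r}\,\id\otimes T_\alpha(X)$ has the two diagonal blocks
\[
2^{1/r}\begin{pmatrix}1&\pm\alpha s\\\pm\alpha s&s^2\end{pmatrix}\ \ge\
2^{1/r}\begin{pmatrix}1&\pm\alpha s\\\pm\alpha s&\alpha^2s^2\end{pmatrix}\ \ge\ 0 .
\]
Its $q$-norm is therefore at least $2^{1/p}(1+\alpha^2s^2)$. By H\"older duality, the supremum of $(1+\alpha^2s^2)/c$ over $s$ is $(1+\alpha^{2r})^{1/r}$.

If $\rho$ is not a product state, some pair of local observables has non-zero covariance. Centring and rescaling them gives $\alpha>0$, so no pair with $p<q$ lies in $\mathcal R_{\rm CB}(\rho)$. The pairs $p=q$ always lie in it~\cite[Theorem 13]{DB}.
\end{proof}

\begin{remark}
Let $1<p<q<\infty$ and $0<\alpha^2\le(p-1)/(q-1)$. The classical map $(2^{1/r}T_\alpha)^{\otimes n}$ has usual norm $1$, while its CB norm is at least $(1+\alpha^{2r})^{n/r}$. So~\cite[Theorem 18]{DB} fails even up to a constant factor. Its proof rotates the blocks of the input so that they commute, inside an infimum over a matrix $M$. The rotations depend on $M$, and so they cannot be fixed before the infimum is taken.
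\end{remark}

\section{Conclusion}\label{sec:conclusion}

The CB ribbon only tells whether a state is a product state. The value of the CB norm carries more information: it is multiplicative and monotone under local operations, and at $4/3\to4$ its logarithm is a two-dimensional free energy. We used this to compute it for correlated bits on the lines $p=q'$, $p=2$ and $q=2$, and for noisy EPR pairs where these lines meet the boundary of the ordinary ribbon.

We have no exact formula for other pairs $1<p<q<\infty$. The numbers $\pi/p'$, $\pi/q$ and $\pi/r$ are the angles of a Euclidean triangle, and for $4/3\to4$ the reflections in its sides generate the symmetry group of the square lattice. This suggests that for CP maps the $3/2\to3$ norm is a free energy on the honeycomb lattice. We have not proved this. We also do not know how fast the norm with an ancilla of dimension $D$ converges as $D$ grows.

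\appendix

\section{Proof of Lemma~\ref{lem:elliptic}}\label{app}

\paragraph{A conformal map.}
As $s$ ranges over $(0,1)$, the conformal modulus of the slit disc $\mathcal D=\{|\zeta|<1\}\setminus[-is,is]$ takes every positive value. Choose $s$ so that there is a conformal map $\varphi$ from the annulus $e^{-\lambda/2}<|\zeta|<1$ onto $\mathcal D$. It extends continuously to the boundary. Normalize it to preserve the unit circle and fix $1$. By uniqueness and the symmetries of $\mathcal D$, it is odd and commutes with conjugation.

Put $a(z)=\varphi(e^{-\lambda z/2})$. Then $|a|=1$ on $\re z=0$, and $a\in[-is,is]$ on $\re z=1$. In the interior of $S$ we have $0<|a|<1$, and $a>0$ on $(0,1)$. Schwarz reflection extends $a$ to a meromorphic function on $\mathbb C$ with
\[
a(-z)=1/a(z),\qquad a(2-z)=-a(z),\qquad a(z+2\pi i/\lambda)=-a(z).
\]
So $a^2$ is elliptic with periods $4$ and $2\pi i/\lambda$. Modulo $2\pi i/\lambda$ it is injective on each strip $j<\re z<j+1$. Two of the four strips in a period are mapped inside the unit circle and two outside, so $a^2$ has order two. It has a double zero at $1$ and a double pole at $-1$, and it equals $1$ at $0$ and at $2$.

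\paragraph{Parts (a) and (b).}
Let
\[
\vartheta(z)=\prod_{j\ge0}\big(1-e^{-\lambda(4j+z)}\big)\big(1-e^{-\lambda(4j+4-z)}\big).
\]
This function has simple zeros on the period lattice. It satisfies $\vartheta(z+4)=-e^{\lambda z}\vartheta(z)$ and $\vartheta(4-z)=\vartheta(z)$. Comparing zeros, poles and one value, Liouville's theorem gives
\[
a(z)^2=e^{-\lambda z}\,\frac{\vartheta(z+3)^2}{\vartheta(z+1)^2},\qquad
1-a(z)^2=\frac{\vartheta(2)^2}{\vartheta(1)\vartheta(3)}\cdot\frac{\vartheta(z)\vartheta(z+2)}{\vartheta(z+1)^2}.
\]
For $0<\re z<4$, expanding the logarithms gives
\[
\log\vartheta(z)=-\sum_{n\ge1}\frac{\cosh n\lambda(2-z)}{n\sinh2n\lambda}.
\]
The first identity now shows that $a=a_\lambda$ on $(0,1)$. The second shows that
\[
\frac12\log\big(1-a(1+it)^2\big)=\sum_{n\ge1}\frac{(\cosh n\lambda-1)(1-\cos n\lambda t)}{n\sinh2n\lambda}=\re f_\lambda(1+it).
\]
For imaginary $a$ we have $1-a^2=|1\pm a|^2$, so (b) holds. Every term of~\eqref{eq:f} is imaginary when $\re z=0$, so (a) holds.

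\paragraph{Part (c).}
Write $a=a(z)$ and $b=a(1-z)$. We prove that
\begin{equation}\label{eq:harm}
F(a,b)=\re f_\lambda(z)+\re f_\lambda(1-z)\qquad(z\in S),
\end{equation}
which gives (c) at $z=1/2$.

Let $\sigma_1=2a/(1-a^2)$ and $\sigma_2=2b/(1-b^2)$. Modulo $2\pi i/\lambda$, the zeros of $\sigma_1$ are the odd integers and its poles are the even integers, all simple. For $\sigma_2$ the roles are exchanged. So the elliptic function $\sigma_1\sigma_2$ is a constant $k$. Evaluating at $z=1/2$ gives $k>0$. At a point of the imaginary axis where $a=i$, we have $|\sigma_1|=1$ and $|\sigma_2|<1$. Hence $0<k<1$.

We claim that $P_{a,b}(u,v)\ne0$ for real $u,v$ and $z$ in the interior of $S$. Suppose that it vanishes. Dividing by $(1-a^2)(1-b^2)$ and squaring gives
\[
(1+\sigma_1^2)(1+\sigma_2^2)=(\sigma_1\cos u+\sigma_2\cos v)^2 .
\]
For both choices of sign this rearranges to
\[
(\sigma_1\sin u\pm\sigma_2\sin v)^2=-\big(1+k^2-2k\cos(u\mp v)\big)<0 .
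\]
So $\sigma_1\sin u$ and $\sigma_2\sin v$ are imaginary and not both zero. Since $\sigma_1\sigma_2=k$, both $\sigma_1$ and $\sigma_2$ are imaginary. The identity $2\re(1/\sigma_1)=(|a|^{-2}-1)\re a$ shows that $a$ is imaginary, and likewise $b$. But then $\re P_{a,b}=(1+a^2)(1+b^2)>0$, a contradiction. Thus $F(a,b)$ is harmonic in the interior of $S$.

Near the line $\re z=0$, the coefficient $2a(1-b^2)$ of $\cos u$ is non-zero. By Jensen's formula, the mean of $\log|P_{a,b}|$ over $u$ is then continuous in $(z,v)$. So $F(a,b)$ is continuous up to this line. On the line write $a=e^{i\gamma}$ and $b=i\tau$ with $\gamma,\tau$ real. Then
\[
\frac{P_{a,b}(u,v)}{2a}=(1-\tau^2)\cos\gamma-2\tau\sin\gamma\cos v-(1+\tau^2)\cos u=(1+\tau^2)(c-\cos u),
\]
where $c$ does not depend on $u$, and $c\in[-1,1]$ by the Cauchy-Schwarz inequality. For such $c$ the mean of $\log|c-\cos u|$ is $-\log2$. Hence $F(a,b)=\frac12\log(1+\tau^2)$, and by (a) and (b) this is the right hand side of~\eqref{eq:harm}.

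The symmetry $z\mapsto1-z$ gives continuity and equality on the line $\re z=1$. Both sides of~\eqref{eq:harm} are therefore harmonic inside $S$, continuous on $S$, periodic in the imaginary direction, and equal on the boundary. They coincide by the maximum principle. \qed

\end{document}
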